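# Grounded Laplacians of Randomly Wired Directed Signed Matrix-Weighted Networks: Sharp Stability Thresholds and Applications to Non-Trivial Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Degree-dominance criteria for grounded matrix-weighted Laplacians are only sufficient. This paper locates the stability boundary itself for large networks whose weights, signs and grounding matrices are prescribed and whose in-neighbors are drawn uniformly at random.

First, let the state dimension $d$ and the in-degrees be bounded, and let the diagonal blocks be uniformly bounded and positive definite. Assume that signals decay along single paths and in the population mean. With probability tending to one, the grounded Laplacian is positive stable if a computable mean-square gain stays below one, and unstable if it stays above one.

Second, let each of $N$ agents receive about $\alpha d$ signed rank-one projections in independent uniform directions, with $\log N\ll d=N^{o(1)}$. A common grounding gain $g>0$ then has the sharp threshold $3\sqrt{\alpha/2}-1-\alpha$, which is positive exactly for $1/2<\alpha<2$. In the same model, with $\alpha>1$ and a proportion $p>0$ of antagonistic edges at each agent, the non-trivial consensus design of Niu et al. succeeds for some fixed gain if and only if $\alpha(1+p)>2$.

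**Highlights**

- Under two decay conditions, one averaged gain decides stability for almost every wiring, outside the critical case.
- Unstable eigenvalues are obtained at bounded in-degree, without estimating small singular values.
- High-dimensional rank-one networks have explicit thresholds for grounding and for non-trivial consensus.

## 1. Introduction

A network tracks an external reference from every initial state only if its grounded Laplacian $L_B$ is positive stable. With scalar weights, it suffices that the reference reach every agent. With matrix weights on directed edges, reachability no longer suffices, and convergence results impose further structure [3,4].

Niu, Mao, Liao, Wu and Huang [1] treated directed, antagonistic and singular weights together. They proved positive stability under in-degree dominance and under a scaled version of it. They applied this to non-trivial consensus (NTC), in which all agents reach a prescribed nonzero state despite antagonism. Noisy measurements were considered in [2], and sufficient conditions based on matrix phases were given in [5]. Sufficient conditions do not tell us whether a network that fails them is unstable, or how much grounding it needs. Large irregular networks typically fail in-degree dominance, because some agents have many listeners.

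We answer these questions for random wirings, in the tradition of May [6]. Mean-square formulas for spectral boundaries were derived by methods of statistical physics for dense matrices [7] and for sparse scalar networks [8]. The spectral density of undirected Laplacians with random rank-one weights was studied in [9]. Rigorous methods that exclude eigenvalues of sparse random matrices are well developed [10,11,12]. Showing that a non-normal matrix *has* eigenvalues near the predicted boundary is a separate difficulty. For sparse matrices with independent scalar entries, the limiting spectral law was established through delicate singular-value estimates [13].

We instead show that a trace of logarithmic degree fluctuates too much for the spectrum to be stable. The restriction to walks with few short cycles follows Friedman's idea, in the form used by Bordenave [10]. Gaussian fluctuations of traces appear in [14] for fixed powers and in [15] for growing powers of symmetric matrices.

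The contributions are the following.

1. For bounded dimension and in-degree, and under Assumptions 1 and 2 below, we give a sharp stability criterion in terms of a $d^2\times d^2$ matrix.
2. For random rank-one weights with $\log N\ll d=N^{o(1)}$, we verify those assumptions. We then compute the critical grounding gain and the critical proportion of informed agents.
3. In that model, we determine when the NTC design of [1] works.

Sections 2 and 3 describe the model and the problem. Section 4 states the stability results, Section 5 applies them to NTC, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ for the spectral norm, the Frobenius norm and the spectral radius. For a positive or negative semi-definite matrix $A$, put $|A|=\operatorname{sgn}(A)A$. Let $\mathbb H=\{s:\operatorname{Re}s\ge0\}$, and abbreviate $sI+K$ to $s+K$.

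A matrix is *positive stable* if all its eigenvalues have positive real part. We call it *unstable* if some eigenvalue has negative real part.

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. A quantity is $N^{o(1)}$ if, for each $\varepsilon>0$, its modulus is eventually at most $N^\varepsilon$.

### 2.2 Graph Theory

Agent $i\in\{1,\dots,N\}$ has a set $S_i$ of at most $k$ input *ports* and a grounding matrix $G_i\succeq0$. Port $f$ carries a real symmetric $d\times d$ weight $A_f$, which is positive or negative semi-definite. These data form a *population*, and they may depend on $N$. Let $S$ be the disjoint union of the sets $S_i$.

A *wiring* attaches the ports $f\in S_i$ to distinct in-neighbors $j(f)\ne i$. Each agent makes this choice uniformly and independently of the others. The result is a directed signed matrix-weighted graph without loops or parallel edges.

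### 2.3 Matrix-Weighted Networks

With a constant external signal $x_0$, the states evolve by

$$\dot x_i=\sum_{f\in S_i}|A_f|\big[\operatorname{sgn}(A_f)x_{j(f)}-x_i\big]+G_i(x_0-x_i).\tag{1}$$

The grounded Laplacian is given by

$$(L_Bx)_i=K_ix_i-\sum_{f\in S_i}A_fx_{j(f)},\qquad K_i=G_i+\sum_{f\in S_i}|A_f|.$$

We write $L$ for the same matrix with all $G_i=0$.

## 3. Problem Statement

The transfer matrix through port $f\in S_i$ is

$$T_f(s)=(s+K_i)^{-1}A_f.$$

For a word $w=f_1\cdots f_u\in S^u$, put $T_w=T_{f_1}\cdots T_{f_u}$ and $|w|=u$. Define

$$\Psi(s)=\frac1N\sum_{f\in S}T_f(s),\qquad \Phi(s)=\frac1N\sum_{f\in S}T_f(s)\otimes\overline{T_f(s)}.$$

The matrix $\Phi$ represents the positive map $\Phi[X]=N^{-1}\sum_fT_fXT_f^*$.

**Definition 1 (Mean-square gain).** The mean-square gain of the population is

$$m_N=\sup_{\omega\in\mathbb R}\rho\big(\Phi(\mathrm i\omega)\big).$$

None of these quantities depends on the wiring. The problem is to decide from them whether $L_B$ is positive stable for almost all wirings.

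## 4. Positive Stability under Random Wiring

### 4.1 First Result: A Sharp Criterion via the Mean-Square Gain

**Assumption 1.** We have $d,k=N^{o(1)}$, and $\kappa I\preceq K_i\preceq\Lambda I$ for all $i$, where $\kappa,\Lambda>0$ are constants.

**Assumption 2.** There are a constant $\beta<1$ and a number $b=N^{o(1)}$ such that, for all real $\omega$, all $u\ge1$ and all $w\in S^u$:

1. (path decay) $\|T_w(\mathrm i\omega)\|\le b\beta^u$;
2. (mean decay) $\|\Psi(\mathrm i\omega)^u\|\le b\beta^u$.

By the maximum principle, both bounds extend to $\mathbb H$.

**Theorem 1.** Let $d$ and $k$ be bounded, and let Assumptions 1 and 2 hold.

1. If $\limsup m_N<1$, then $L_B$ is positive stable w.h.p.
2. If $\liminf m_N>1$, then $L_B$ is unstable w.h.p.

*Proof:* See Appendix C. ∎

**Remark 1.** Assumption 2 excludes amplification by a single path and by the averaged network. Theorem 1 shows that many decaying paths can still be unstable together, and it identifies when this happens. Neither structural balance nor a comparison of in- and out-degrees is involved.

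Call a population *isotropic* if, up to reordering agents and ports, it is invariant under conjugation by a group of orthogonal matrices acting irreducibly on $\mathbb C^d$.

**Corollary 1.** Suppose that the populations are isotropic, that Assumption 1 holds, and that $(Nd)^{-1}\sum_i\operatorname{tr}G_i$ is bounded away from zero. Then mean decay holds, and

$$m_N=\frac1{Nd}\sum_{i}\sum_{f\in S_i}\|K_i^{-1}A_f\|_F^2.\tag{2}$$

*Proof:* See Appendix C. ∎

For $d=1$, the right side of (2) never exceeds one. The instability is therefore an effect of matrix weights. Section 6 exhibits it with $d=k=2$.

Theorem 1 follows from the next lemma, which also allows growing dimension.

**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose that there are a constant $n_0$ and a continuous function $m:\mathbb H\to[0,\infty)$, vanishing at infinity, with the following properties.

- (a) For each $\varepsilon>0$, $\|\Phi(s)^u\|\le N^{o(1)}(m(s)+\varepsilon)^u$, uniformly in $s\in\mathbb H$ and $u\ge1$.
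- (b) Whenever $m(s)>1$ and $C_0>0$, there are integers $u\in[C_0\log N,\,n_0C_0\log N]$ with $\operatorname{tr}\Phi(s)^u\ge(m(s)-o(1))^u$.

Then, w.h.p., $L_B$ is positive stable if $\max m<1$ and unstable if $\max m>1$.

*Proof:* See Appendices A and B. ∎

### 4.2 Second Result: Explicit Thresholds for Rank-One Weights

We now let each edge communicate a single linear feature of the state.

**Assumption 3.** Every agent has $k$ ports, where

$$k/d\to\alpha\in(0,\infty),\qquad \log N=o(d),\qquad d=N^{o(1)}.$$

The weights are $A_f=\pm a_fa_f^\top$ with prescribed signs. The vectors $a_f$ are uniform on the unit sphere, independent of each other and of the wiring.

Put

$$F_\alpha(g)=\frac12\left(\frac{1+\alpha+g}{\sqrt{(1+\alpha+g)^2-4\alpha}}-1\right),\qquad g_c(\alpha)=3\sqrt{\alpha/2}-1-\alpha.$$

**Theorem 2.** Let Assumption 3 hold, with arbitrary signs, and fix $g>0$.

1. Suppose that $G_i=gI$ for all $i$. Then, w.h.p., $L_B$ is positive stable if $g>g_c(\alpha)$ and unstable if $g<g_c(\alpha)$.
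2. Let $\alpha>1$. Suppose that $G_i=gI$ on a prescribed set whose proportion tends to $\varphi\in(0,1]$, and that $G_i=0$ elsewhere. Then, w.h.p., $L_B$ is positive stable if
$$\varphi F_\alpha(g)+\frac{1-\varphi}{\alpha-1}<1,$$
and unstable if the left side exceeds one. In particular, some fixed gain stabilizes w.h.p. if and only if $\varphi>2-\alpha$.

*Proof:* See Appendix D. ∎

**Remark 2.** The function $g_c$ is positive exactly on $(1/2,2)$, and its maximum is $g_c(9/8)=1/8$. On this interval, the least real part of the spectrum of $L$ tends in probability to $-g_c(\alpha)$. Thus, at a fixed gain $g<1/8$, increasing the number of neighbors first destroys stability and later restores it. For $\alpha\ge2$, any positive proportion of informed agents and any positive gain suffice.

**Remark 3.** In steady state, each agent solves a regularized least-squares problem whose data come from its neighbors. Up to normalization, $F_\alpha$ is the variance of ridge regression [17], and instability begins when this fit amplifies independent errors. The number $-g_c(\alpha)$ also matches, after rescaling, the left end of the spectral ellipse of a dense non-Hermitian Wishart matrix with correlation $1/\sqrt2$ [16].

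## 5. Application: Non-Trivial Consensus under Random Wiring

Let $W_i$ be the sum of $|A_f|$ over the negative ports of agent $i$. For a target $\theta\ne0$ and a gain $\delta>0$, the design of [1] is

$$G_i=\delta W_i,\qquad x_0=(1+2/\delta)\theta.\tag{3}$$

The $i$th block of $L_B(\mathbf 1\otimes\theta)$ is $(2+\delta)W_i\theta=G_ix_0$. Hence the error $e=x-\mathbf 1\otimes\theta$ in (1) obeys $\dot e=-L_Be$. Positive stability gives NTC from every initial state, while instability gives an unbounded error from almost every initial state. In bounded dimension, Theorem 1 therefore decides NTC under its assumptions. For rank-one weights the answer is explicit.

**Theorem 3.** Let Assumption 3 hold with $\alpha>1$. Suppose that each agent has $k_-$ negative ports, with $k_-/k\to p\in(0,1]$. Use (3) with a fixed $\delta>0$, and put $\tau=1+\delta$. Let $y>0$ be the unique solution of

$$(1-p)\frac{y}{1+y}+p\frac{\tau y}{1+\tau y}=\frac1\alpha,\tag{4}$$

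and define

$$\mu=y\,\frac{(1-p)(1+y)^{-2}+p(1+\tau y)^{-2}}{(1-p)(1+y)^{-2}+p\tau(1+\tau y)^{-2}}.$$

If $\mu<1$, then w.h.p. NTC holds from every initial state. If $\mu>1$, then w.h.p. it fails from almost every initial state. Moreover:

1. $\mu<1$ whenever $\alpha\big(1+p\delta/(2+\delta)\big)\ge2$;
2. $\mu>1$ for every $\delta>0$ whenever $\alpha(1+p)\le2$.

Consequently, some fixed gain achieves NTC w.h.p. if and only if $\alpha(1+p)>2$.

*Proof:* See Appendix D. ∎

**Remark 4.** The directed NTC theorem of [1] requires $W_i\succ0$ on a nonempty root set. When $p\alpha<1$, every $W_i$ is singular for large $N$, yet Theorem 3 still applies. When $\alpha<1$, design (3) cannot give positive stability. Indeed, a vector orthogonal to all directions of one agent produces a left null vector of $L_B$.

## 6. Examples

The following values come from the formulas above, without simulation.

### 6.1 A Planar Network with Two In-Neighbors

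Take unit vectors $a_1,a_2,a_3\in\mathbb R^2$ with sum zero. Each agent has two cooperative ports, carrying two of the three weights $a_na_n^\top$. Each of the three pairs is used by one third of the agents, and $G_i=gI$ with $g>0$. This population is isotropic under the dihedral group of order six.

For the pair $\{1,2\}$, the matrix $K$ has eigenvalue $g+\frac12$ along $a_3$ and eigenvalue $g+\frac32$ along $a_1-a_2$. On $\mathbb H$ we obtain

$$|a_3^\top(s+K)^{-1}a_1|\le\frac1{1+2g},\qquad |a_n^\top(s+K)^{-1}a_1|\le\frac{1}{2+4g}+\frac{3}{6+4g}\quad(n=1,2).$$

Both bounds are below one. Each $T_w$ is a bounded rank-one matrix times $|w|-1$ scalars of these kinds, so path decay holds. Corollary 1 gives

$$m_N=\frac1{(1+2g)^2}+\frac3{(3+2g)^2},$$

which equals one at $g_*\approx0.095$. Almost every large wiring is therefore positive stable for $g>g_*$ and unstable for $g<g_*$. The instability occurs although every agent is informed and every edge is cooperative.

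For comparison, with identity coupling matrices, the unscaled local threshold of [1] at an agent with $n$ listeners is at least $(n-2)/4$. The largest out-degree diverges in probability, so that criterion certifies no fixed gain.

### 6.2 Non-Trivial Consensus in High Dimension

Take $\alpha=1.6$ in Theorem 3. With $p=0.2$, design (3) fails w.h.p. for each fixed gain. With $p=0.3$, it succeeds w.h.p. for each fixed $\delta\ge10$. More antagonism helps here because the design grounds exactly the directions of the antagonistic edges.

## 7. Conclusion

Under uniform bounds and the two decay conditions, the mean-square gain determines whether almost every wiring of a large population is stable. For high-dimensional rank-one weights, this yields exact thresholds for grounding and for non-trivial consensus. The critical case, populations violating Assumption 2, wirings with many reciprocal edges, and switching topologies are not covered.

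## Appendix A. A Walk-Counting Lemma

A *walk* of length $\ell\ge1$ is a sequence $(i_0,f_1,i_1,\dots,f_\ell,i_\ell)$ with $f_n\in S_{i_{n-1}}$. Its *word* is $f_1\cdots f_\ell$, and its *arcs* are the pairs $(i_{n-1},i_n)$. It is *present* if $j(f_n)=i_n$ for all $n$.

A digraph is *$R$-sparse* if every weakly connected subgraph with at most $3R$ arcs has no more arcs than vertices. A walk is $R$-sparse if its arcs form such a digraph. For fixed $R$, a union bound shows that the wiring fails to be $R$-sparse with probability $O(k^{3R}/N)$. Thus all present walks are $R$-sparse w.h.p.

The *shape* $H$ of a $q$-tuple of walks is its tuple of vertex sequences, up to renaming vertices. Let $v$ and $e$ count its distinct vertices and arcs, and put $\chi=e-v$. Call $H$ *admissible* if it has no loops and each of its walks is $R$-sparse and has length at most $\ell_0=C\log N$.

Take $q$ families of $d\times d$ matrices $(M^a_f)_{f\in S}$, $1\le a\le q$. Take also a multilinear form $F$ with $|F(X_1,\dots,X_q)|\le d^q\prod_a\|X_a\|$. A tuple with words $w_1,\dots,w_q$ has *value* $F(M^1_{w_1},\dots,M^q_{w_q})$. Let $I(H)$ be the expected total value of the present tuples of shape $H$.

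Let $\iota$ map the vertices of $H$ to agents. Separately for each vertex $x$, assign distinct ports of $\iota(x)$ to the $o_x$ arcs leaving $x$. Let $J(\iota)$ be the sum of the values over all these assignments. Then

$$I(H)=p_H\sum_{\iota\text{ injective}}J(\iota),\qquad p_H=\prod_x\prod_{n=1}^{o_x}\frac1{N-n}=N^{-e}\big(1+O(e^2/N)\big).$$

Define also $I_0(H)=N^{-e}\sum_{\text{all }\iota}J(\iota)$.

**Lemma 2.** Fix $q$, $C$ and $\beta\in(0,1)$, and put $\Gamma=N^{1/(200q)}$. Suppose that $d,k\le\Gamma$. Suppose that each family satisfies $\|M_w\|\le\Gamma\beta^{|w|}$ for all words, and that

$$\Big\|\Big(N^{-1}\sum_fM_f\Big)^u\Big\|\le\Gamma,\qquad N^{-u}\sum_{w\in S^u}\|M_w\|^2\le\Gamma\qquad(u\le\ell_0).$$

If $R$, and then $N$, are sufficiently large in terms of $q,C,\beta$, then the following bounds hold for sums over admissible shapes:

$$\sum_{\chi\ge-1}|I(H)|\le N^2,\qquad \sum_{\chi\ge1}|I(H)|+\sum_{\chi=0}|I(H)-I_0(H)|\le N^{-1/2}.$$

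*Proof.* For each family define

$$\|x\|_*=\sup_w\beta^{-|w|}\|M_wx\|,\tag{5}$$

where the empty word is included. Then $\|x\|\le\|x\|_*\le\Gamma\|x\|$, and $\|M_f\|_*\le\beta$ in the induced norm.

**Step 1: Chains.** Call a vertex a *junction* if it is an endpoint of a walk or if its in- and out-degrees are not both one. The arcs split into $h$ directed *chains* between junctions, and every walk is a concatenation of whole chains.

There are $h-\chi\le2h$ junctions. All but at most $2q$ of them have total degree at least three. Hence $2h\ge3(h-\chi-2q)$, that is,

$$h\le3\chi+6q.\tag{6}$$

Let $\nu$ denote the total number of passages through a chain, and put

$$\omega(H)=\prod_{\text{chains}}\beta^{(\nu-2)_+\cdot\text{length}}.$$

**Step 2: One shape.** Möbius inversion over partitions $\mathcal P$ of the vertices gives

$$\sum_{\iota\text{ injective}}J(\iota)=\sum_{\mathcal P}\ \prod_{P\in\mathcal P}(-1)^{|P|-1}(|P|-1)!\sum_{\iota\text{ constant on blocks}}J(\iota).$$

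Consider the partitions with $v-n$ blocks. The absolute values of their coefficients sum to the number of permutations with $v-n$ cycles. This is at most $v^{2n}$, since each such permutation is a product of $n$ transpositions.

Fix one such partition. Call a vertex *special* if it is a junction or lies in a non-singleton block. At most $h+2n$ arcs leave special vertices. Fix the agents at special vertices and the ports on these arcs. There are at most $k$ choices per port, and each passage through such an arc has $*$-norm at most $\beta$.

Each of these arcs is followed by a run of $u\ge0$ non-special vertices. Summing over their agents and ports is exactly summing over $w\in S^u$. We treat the runs in the following order.

- If the run is traversed once, multilinearity replaces its sum by $(\sum_fM_f)^u$. This has $*$-norm at most $N^u\Gamma^2$.
- If it is traversed $\nu\ge2$ times, take norms. Apply Cauchy–Schwarz to two passages and bound each other passage by $\beta^u$. The sum is at most $N^u\Gamma^3\beta^{(\nu-2)u}$.

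The inner sum for this partition is therefore at most $N^{v-n}(d\Gamma)^q(k\Gamma^3)^{h+2n}\omega(H)$ in modulus. Since $v,e=O(\log N)$, summing over $n$ gives

$$|I_0(H)|\le N^{-\chi}\Gamma^{2q+4h}\omega(H),\qquad |I(H)-I_0(H)|\le\frac{\Gamma^9}{N}\,N^{-\chi}\Gamma^{2q+4h}\omega(H).\tag{7}$$

**Step 3: Counting shapes.** We claim that

$$\sum_{H\text{ with }h\text{ chains}}\omega(H)\le\Gamma^{2h}.\tag{8}$$

The endpoints and lengths of the chains can be chosen in at most $(4h^2\ell_0)^h\le\Gamma^h$ ways, because $h\le q\ell_0$. The walks can then be chosen in at most $(h+1)^{q\ell_0}=N^{qC\log(h+1)}$ ways. This is at most $\Gamma^h$ once $h\ge h_0(q,C)$, which proves (8) for such $h$.

Let $h<h_0$. Fix the set of chains used by each walk. There are $O(1)$ choices, and each set forms an $R$-sparse digraph.

In an $R$-sparse digraph, at most two walks have given endpoints and a given length at most $R$. Indeed, any three such walks lie in a connected subgraph with at most one cycle. If that cycle is directed, the endpoints and the length determine the walk. Otherwise all walks are simple paths, and at most two of them join the endpoints.

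Consider now a walk between junctions in this digraph. Cut it at the first junction where its length reaches at least $R$, and repeat. Given its start, a complete piece can be chosen in at most $4h^2R$ ways, and the final incomplete piece in at most $4hR$ ways. Choose $R$ so that $4h_0^2R\beta^R\le1/2$. A geometric series then shows that the sum of $\beta^{\text{length}}$ over all walks between junctions is $O(1)$.

Finally, mark the first two passages through each chain in the tuple. The order of the marked passages and their allocation to the walks have $O(1)$ possibilities. At most $2h+q$ unmarked stretches remain, and $\omega(H)$ is $\beta$ raised to their total length. Summing over the stretches gives $O(1)\le\Gamma^h$. This proves (8).

**Step 4: Summation.** By (6)–(8), the shapes with a given $\chi$ contribute at most $4N^{-\chi}\Gamma^{18\chi+38q}$ to $\sum|I(H)|$. For $\sum|I(H)-I_0(H)|$, this bound gains the factor $\Gamma^9/N$. Since $\Gamma^{38q}=N^{0.19}$ and $\Gamma^{18}\le N^{0.09}$, both assertions follow. ∎

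## Appendix B. Proof of Lemma 1

We may assume that $\beta\ge1/2$. Let $K=\operatorname{blkdiag}(K_i)$, and let $\mathcal T(s)$ have the block $T_f(s)$ in position $(i,j(f))$ for each $f\in S_i$. Then

$$s+L_B=(s+K)(I-\mathcal T(s)).\tag{9}$$

Put $E_u(s)=N^{-u}\sum_{w\in S^u}\|T_w(s)\|_F^2$. Expanding $\Phi^u$ gives

$$\|\Phi^u\|\le E_u\le d\|\Phi^u\|,\qquad \operatorname{tr}\Phi^u=N^{-u}\sum_{w\in S^u}|\operatorname{tr}T_w|^2\le dE_u.\tag{10}$$

We have $\|\sum_{f\in S_i}A_f\|\le\Lambda$ and $\sum_{f\in S_i}A_f^2\preceq\Lambda^2I$. Consequently, $\|(s+K)^{-1}\|\le a$ implies

$$\|T_f\|\le a\Lambda,\qquad \|\Psi\|\le a\Lambda,\qquad E_u\le d(a\Lambda)^{2u}.\tag{11}$$

For $|s|\ge3\Lambda$ we may take $a\Lambda=1/2$.

**Step 1: Excluding eigenvalues.** Let $\mathcal D$ be the set $\{|s|\ge3\Lambda\}$ or, when $\max m<1$, the half-plane $\mathbb H$. After increasing $\beta<1$, we have on $\mathcal D$

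$$\max\big\{\|T_w\|,\ \|\Psi^u\|,\ \|\Phi^u\|^{1/2}\big\}\le N^{o(1)}\beta^u\qquad(w\in S^u).$$

After another slight increase of $\beta$, this holds within distance $1/N$ of $\mathcal D$. To see this, note that $T_f$, $\Psi$ and $\Phi$ change by at most $N^{-1+o(1)}$, and use the corresponding norms (5).

Let $\mathcal T^{[\ell]}$ be the expansion of $\mathcal T^\ell$ restricted to $R$-sparse walks. Its squared Frobenius norm is a sum over pairs of walks with common endpoints. Their shapes are connected, so $\chi\ge-1$. Apply Lemma 2 with $q=2$ and decay constant $\sqrt\beta$ to the family $\beta^{-1/2}T_f(s)$ and its conjugate. This gives

$$\mathbb E\|\mathcal T^{[\ell]}(s)\|_F^2\le N^2\beta^\ell.$$

Choose $\ell=O(\log N)$ with $\beta^\ell\le N^{-7}$. The sub-mean inequality on discs of radius $1/N$ yields

$$\mathbb E\sup_{s\in\mathcal D,\ |s|\le N}\|\mathcal T^{[\ell]}(s)\|_F^2=O(1/N).$$

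W.h.p. we have $\mathcal T^{[\ell]}=\mathcal T^\ell$, so w.h.p. (9) is invertible throughout this set. Every eigenvalue of $L_B$ has modulus at most $(k+1)\Lambda<N$. Hence w.h.p. no eigenvalue lies in $-\mathcal D$.

This proves the stability assertion. It also shows, whatever $m$ is, that $\rho(L_B)<3\Lambda$ w.h.p.

**Step 2: Choosing a circle.** Now suppose that $\max m>1$. Choose $s_0$ with $\eta=\operatorname{Re}s_0>0$ and $m(s_0)>1$. Fix $c\ge\max\{\Lambda,18\Lambda^2/\eta\}$. Expanding $|s+c|^2$ shows that

$$|s+c|\ge c+\eta/2\ \text{ and }\ |s|\le3\Lambda\quad\Longrightarrow\quad\operatorname{Re}s\ge\eta/4.\tag{12}$$

Put $r=(c+\eta)/(c+\eta/2)$ and $C_0=2/\log r$. Choose $C_1\ge1$ with $r^{C_1}\ge4\Lambda/\eta$, and put $C=C_1n_0C_0$.

Fix an even integer $Q\ge4$. Take $\varepsilon>0$ so small that

$$(1+2\varepsilon)\beta\le1,\qquad C\log(1+2\varepsilon)\le1/(400Q).$$

The maximum of $m$ on $\mathbb H\cap\{|s+c|=\zeta\}$ is continuous in $\zeta>c$. It exceeds one at $\zeta=|s_0+c|$ and tends to zero at infinity. Choose $\zeta\ge c+\eta$ for which it lies in $(1,1+\varepsilon]$.

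By (a), (11) and (12), the decay bounds of Assumption 2 hold on the whole circle $|s+c|=\zeta$. On that circle we also have

$$E_u(s)\le N^{o(1)}(1+2\varepsilon)^u.\tag{13}$$

Thus Lemma 2 applies there, uniformly, for every $q\le Q$. Fix $R$ large enough for all these $q$.

**Step 3: Choosing a power.** Use the variable $z=\zeta/(s+c)$, and write $[z^t]$ for the coefficient of $z^t$. Since $\|c-K\|\le c$, each $T_f$ is analytic on $|z|\le r$. It vanishes at $z=0$ and has real Taylor coefficients. Define

$$V_{u,t}=N^{-u}\sum_{w\in S^u}\big([z^t]\operatorname{tr}T_w\big)^2.$$

Apply (b) at a point of the circle where $m>1$. By (10) and Minkowski's inequality, we obtain $u_0\in[C_0\log N,\,n_0C_0\log N]$ for which $\sum_{t\ge u_0}V_{u_0,t}^{1/2}$ exceeds a fixed positive power of $N$.

On $|z|=r$ we have $\|(s+K)^{-1}\|\le2/\eta$. Parseval's identity, (10) and (11) give

$$V_{u_0,t}^{1/2}\le d(2\Lambda/\eta)^{u_0}r^{-t}.$$

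The terms with $t>C_1u_0$ therefore sum to $o(1)$. Hence there are a constant $c'>0$ and a deterministic integer $t\in[C_0\log N,\,C\log N]$ such that

$$\sigma^2:=\sum_{u=2}^t\frac{V_{u,t}}u\ge N^{c'}.\tag{14}$$

Take logarithms of the determinants in (9) and compare coefficients of $z^t$. This gives

$$Z:=\frac{\operatorname{tr}(c-L_B)^t-\operatorname{tr}(c-K)^t}{t\zeta^t}=\sum_{\ell\le t}\frac1\ell[z^t]\operatorname{tr}\mathcal T^\ell.\tag{15}$$

Let $Z'$ be the right side restricted to $R$-sparse closed walks. Then $Z'=Z$ w.h.p.

**Step 4: Moments.** Write each coefficient as a Cauchy integral over $|z|=1$, and apply Lemma 2 with $F$ equal to the product of the traces.

A shape of closed walks has $\chi\ge0$, with equality exactly when it is a disjoint union of directed cycles. Such a shape is automatically $R$-sparse, and $I_0$ factors over its cycles. Grouping the walks according to the cycle they occupy, we obtain for $q\le Q$

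$$\mathbb E(Z')^q=\sum_{\mathcal P}\prod_{P\in\mathcal P}\xi_{|P|}+O(N^{-1/2}).\tag{16}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,q\}$, and

$$\xi_n=\sum_{u\ge2}\ \sum_{1\le\nu_1,\dots,\nu_n\le t/u}\frac{N^{-u}}{u\,\nu_1\cdots\nu_n}\sum_{w\in S^u}\prod_{a=1}^n[z^t]\operatorname{tr}\big(T_w^{\nu_a}\big).$$

In this formula, walk $a$ goes $\nu_a$ times around a cycle of length $u$. The prefactor combines the $u^{n-1}$ relative starting points with the factors $1/\ell$ in (15).

Put $\nu=\sum_a\nu_a$. A term with $\nu=1$ is $N^{o(1)}$ by mean decay. For $\nu\ge2$, the norms (5), Cauchy–Schwarz and (13) bound the term by $N^{o(1)}(1+2\varepsilon)^u\beta^{(\nu-2)u}$. This is $N^{o(1)}$ when $\nu\ge3$. The number of terms is polylogarithmic in $N$, so

$$|\xi_1|\le N^{1/(200Q)},\qquad \xi_2=\sigma^2+N^{o(1)},\qquad \xi_n=N^{o(1)}\quad(3\le n\le Q).$$

Subtracting $\xi_1$ from $Z'$ removes from (16) all partitions with a singleton block. The error becomes $O(N^{-1/2}(1+|\xi_1|)^Q)=o(1)$. After division by $\sigma^q$, only pairings survive, by (14). Thus the first $Q$ moments of $(Z'-\xi_1)/\sigma$ converge to those of a standard Gaussian.

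**Step 5: Producing an eigenvalue.** Let $a_Q$ be the supremum of the atom sizes among laws whose first $Q-1$ moments are standard Gaussian. Then $a_Q\to0$ as $Q\to\infty$. Indeed, any sequence of such laws converges to the Gaussian by the method of moments. The distribution functions converge uniformly, because the limit is continuous.

The variables $(Z'-\xi_1)/\sigma$ are tight, and every limit law has its first $Q-1$ moments Gaussian. Since $\sigma\to\infty$, it follows that

$$\limsup\mathbb P(|Z|\le1)\le a_Q.$$

If $\rho(c-L_B)\le c+\eta/2$, then (15) gives $|Z|\le2Nd\,r^{-t}\le2d/N<1$. This event does not depend on $Q$, so its probability tends to zero.

Therefore, w.h.p., some eigenvalue $\lambda$ satisfies $|c-\lambda|>c+\eta/2$. By Step 1, we also have $|\lambda|<3\Lambda$ w.h.p. Applying (12) to $s=-\lambda$ gives $\operatorname{Re}\lambda\le-\eta/4$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

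**Theorem 1.** It suffices to show that every subsequence has a further subsequence along which the conclusion holds. The functions $\Phi$ are uniformly bounded and Lipschitz on $\mathbb H$, and they vanish uniformly at infinity. We may therefore assume that $d$ is constant and that $\Phi$ converges uniformly to some $\Phi_\infty$. Put $m=\rho(\Phi_\infty)$.

For matrices $M$ in a bounded set of fixed dimension, Schur triangularization gives $\|M^u\|\le C_\varepsilon(\rho(M)+\varepsilon)^u$. This proves (a).

For (b), put $U=\lceil C_0\log N\rceil$. By Dirichlet's simultaneous approximation theorem, there is $u=nU$ with $1\le n\le6^{d^2}$ such that all nonzero eigenvalues of $\Phi(s)^u$ have argument in $[-\pi/3,\pi/3]$. Then $\operatorname{tr}\Phi(s)^u\ge\frac12\rho(\Phi(s))^u$.

Finally, $E_u$ is subharmonic and vanishes at infinity, so its maximum on $\mathbb H$ is attained on the imaginary axis. Together with (10) and the bound on $\|M^u\|$, this gives $\max_{\mathbb H}\rho(\Phi)=m_N$. Hence $\max m=\lim m_N$, and Lemma 1 applies. ∎

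**Corollary 1.** By Schur's lemma, $\Psi(s)$ and $\Phi(s)[I]$ are scalar matrices. For $s\in\mathbb H$ and real vectors $a,a'$, diagonalizing $K_i$ gives

$$|a^\top(s+K_i)^{-1}a'|^2\le(a^\top K_i^{-1}a)(a'^\top K_i^{-1}a').\tag{17}$$

It follows that $|\operatorname{tr}T_f|\le\operatorname{tr}(K_i^{-1}|A_f|)$, and therefore

$$\|\Psi(s)\|\le1-\frac1{\Lambda Nd}\sum_i\operatorname{tr}G_i.$$

A positive map with eigenvector $I$ has the corresponding eigenvalue as its spectral radius. Thus $\rho(\Phi(s))=(Nd)^{-1}\sum_f\|T_f(s)\|_F^2$. On $\mathbb H$, this is largest at $s=0$. ∎

## Appendix D. Proofs of Theorems 2 and 3

In all cases considered,

$$K_i=g_iI+\sum_{f\in S_i}\tau_fa_fa_f^\top,$$

where the numbers $\tau_f\ge1$ are bounded, and either $g_i=g>0$ or $\alpha>1$. Put $K_i^f=K_i-\tau_fa_fa_f^\top$.

**Step 1: Uniform bounds.** The singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-x,\ \sqrt n+\sqrt d+x]$ with probability at least $1-2e^{-x^2/2}$ [18]. Represent the $a_f$ as normalized Gaussian vectors. For suitable constants, it follows that

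$$\kappa I\preceq K_i^f\preceq K_i\preceq\Lambda I\qquad(f\in S_i),$$

except with probability exponentially small in $d$. Since $\log N=o(d)$, this holds for all agents w.h.p. Condition on these events. The agents remain independent, and their laws remain orthogonally invariant.

**Step 2: Path decay.** If $f'$ and $f$ are ports of the same agent $i$, possibly equal, then (17) gives

$$|a_{f'}^\top(s+K_i)^{-1}a_f|\le1/(1+\kappa).$$

If $f'$ belongs to another agent, then $a_{f'}$ is uniform on the sphere and independent of $(s+K_i)^{-1}a_f$. The same scalar then has modulus at most $1/4$, except with probability exponentially small in $d$. A union bound over the pairs of ports and over a fixed finite net of values of $s$ gives, w.h.p., the bound $1/2$ on all of $\mathbb H$.

Hence $\|T_w\|\le\kappa^{-1}\beta^{|w|-1}$, with $\beta=\max\{1/2,\,1/(1+\kappa)\}$.

**Step 3: The averaged matrices.** The matrices $\Psi$ and $\Phi$ are averages of $N$ independent matrices. Their dimensions, entries and Lipschitz constants are $N^{o(1)}$, and they decay at infinity. Hoeffding's inequality on a polynomial-size net shows that, w.h.p., both are within $N^{-1/3}$ of their expectations throughout $\mathbb H$.

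The proof of Corollary 1 applies to the expectations. It gives mean decay, and it shows that

$$\bar m_N(s):=\rho(\mathbb E\Phi(s))=\frac1{Nd}\sum_f\mathbb E\|T_f(s)\|_F^2\le\bar m_N(0).$$

The map $\mathbb E\Phi$ commutes with orthogonal conjugation. By Schur's lemma, it acts as a scalar on each of three mutually orthogonal spaces: the scalar matrices, the traceless symmetric matrices and the antisymmetric matrices. These three scalars are real, because the map preserves Hermitian matrices. Thus $\mathbb E\Phi$ is self-adjoint, with norm $\bar m_N(s)$.

It follows that $\|\Phi\|\le\bar m_N+N^{-1/3}$ and, for even $u$,

$$\operatorname{tr}\Phi^u\ge\bar m_N^u-d^2uN^{-1/3}\big(\bar m_N+N^{-1/3}\big)^{u-1}.$$

The functions $\bar m_N$ are uniformly bounded and Lipschitz, and they vanish uniformly at infinity. Along a subsequence they converge uniformly to a function $m$, which satisfies (a) and (b). Apply Lemma 1 conditionally on the population. It remains only to compute $\max m=\lim\bar m_N(0)$.

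**Step 4: The limit.** We use the calculation of Marchenko and Pastur [19]. Fix an agent, and put $y_n=d^{-1}\operatorname{tr}K_i^{-n}$. The Sherman–Morrison formula gives

$$K_i^{-1}a_f=\frac{(K_i^f)^{-1}a_f}{1+\tau_fa_f^\top(K_i^f)^{-1}a_f}.$$

Before the conditioning, $a_f$ is independent of $K_i^f$. Concentration on the sphere and rank-one interlacing therefore give $a_f^\top(K_i^f)^{-n}a_f=y_n+o(1)$ in probability, for $n=1,2$ and uniformly in $f$.

Let $\langle\cdot\rangle$ denote the average over the ports of the agent. Taking normalized traces of $K_i^{-1}K_i$ and $K_i^{-2}K_i$, we find, up to $o(1)$,

$$1=g_iy_1+\alpha\Big\langle\frac{\tau_fy_1}{1+\tau_fy_1}\Big\rangle,\qquad y_1=y_2\Big(g_i+\alpha\Big\langle\frac{\tau_f}{(1+\tau_fy_1)^2}\Big\rangle\Big).$$

The right side of the first equation is strictly increasing in $y_1$. Hence $y_1$ converges to the unique positive solution $y$ of the limiting equation. With the averages replaced by their limits,

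$$\frac1d\sum_{f\in S_i}\|K_i^{-1}a_f\|^2\longrightarrow\frac{\alpha y\,\langle(1+\tau_fy)^{-2}\rangle}{g_i+\alpha\langle\tau_f(1+\tau_fy)^{-2}\rangle}.\tag{18}$$

These quantities are bounded, so their expectations converge as well.

**Step 5: Theorem 2.** Here $\tau_f=1$. For an informed agent, $gy^2+(g+\alpha-1)y=1$. Put

$$\Delta=2gy+g+\alpha-1=\sqrt{(1+\alpha+g)^2-4\alpha}.$$

Then $g(1+y)^2+\alpha=(1+y)\Delta$, so the limit in (18) equals $(1-gy)/\Delta=F_\alpha(g)$. For an uninformed agent, it equals $1/(\alpha-1)$.

The inequality $F_\alpha(g)<1$ is equivalent to $(1+\alpha+g)^2>9\alpha/2$, that is, to $g>g_c(\alpha)$. Moreover, $F_\alpha$ is positive and decreases strictly to zero. Both parts of the theorem follow. ∎

**Step 6: Theorem 3.** Here $g_i=0$, and $\tau_f$ equals $\tau$ on negative ports and $1$ on positive ports. Thus $y$ solves (4), and the limit in (18) is $\mu$.

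We have $\mu<y$. Evaluating the left side of (4) at $y=1$ shows that $y\le1$ whenever $\alpha(1+p\delta/(2+\delta))\ge2$. This proves item 1.

For item 2, note that $p<1$, and put

$$x_1=\frac1{1+y},\qquad x_2=\frac1{1+\tau y},\qquad \Sigma=(1-p)x_1^2+px_2^2,\qquad x_*=\frac{1-1/\alpha}{1-p}.$$

Equation (4) says that $(1-p)x_1+px_2=1-1/\alpha$, and this number exceeds $\Sigma$. Using $\Sigma>(1-p)x_1^2$, we get

$$\mu=\frac{y^2\Sigma}{1-1/\alpha-\Sigma}>\frac{(1-x_1)^2}{x_*-x_1^2}\ge\frac{1-x_*}{x_*}=\frac{1-p\alpha}{\alpha-1}.$$

The second inequality is equivalent to $(x_1-x_*)^2\ge0$. The last expression is at least one when $\alpha(1+p)\le2$. ∎
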